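# How much smoothing prevents quantile crossing in averaged stochastic gradient descent?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the monotonicity of quantile curves estimated by stochastic gradient descent (SGD) with Polyak-Ruppert averaging, when the score is smoothed with bandwidth $a\gamma_k$ and $\gamma_k\asymp k^{-\beta}$ is the learning rate. Every iterate is known to be monotone in the quantile level if $a\ge1/2$. We show that the averaged curve is monotone with probability tending to one if and only if $a>1/4$, and we find the size of its widest crossing in all other cases. The width is of order $n^{-(1+\beta)/2}\sqrt{\log n}$ without smoothing, $n^{-\beta}$ for $0<a<1/4$, and $n^{-(3-\beta)/2+o(1)}$ for $a=1/4$. Insufficient smoothing therefore produces polynomially wider crossings than no smoothing. Above the threshold, the slope of the averaged curve is a uniformly consistent and asymptotically normal estimate of the sparsity function. At the threshold it has a random limit. We also obtain the limiting probability that two unsmoothed estimates cross, and we extend simultaneous inference over quantile levels to every $a\ge0$.

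## 1 Introduction

A quantile of a data stream can be estimated without storing the stream. The recursion of Robbins and Monro (1951) moves the current estimate up or down according to the side on which the next observation falls, and averaging the iterates restores the efficiency of the sample quantile (Polyak and Juditsky, 1992). When the recursion is run at several levels, however, the estimates may come out in the wrong order. Existing remedies rearrange the curve (Chernozhukov et al., 2010; Fong and Yiu, 2024), couple the updates at different levels (Hammer et al., 2017), or add an isotonic projection (Ding et al., 2025).

Chen, Keilbar and Wu (2025) found a remedy in which the levels do not interact. They smooth the score over a window of half-width $a\gamma_k$ and observe that every update preserves order when $a\ge1/2$. For $a\ge1$ they build a theory of simultaneous inference on this monotonicity. Their condition concerns single updates, whereas the reported estimate is the average. It is therefore natural to ask how much smoothing the average needs, and how badly it crosses with less.

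We measure crossing by the largest distance $H_n$ between two levels whose averaged estimates are in the wrong order. For $\gamma_k\asymp k^{-\beta}$ with $1/2<\beta<1$, our main theorem gives four regimes.

| Bandwidth constant | Order of $H_n$ | For $\beta=2/3$ |
|---|---|---|
| $a=0$ (classical SGD) | $n^{-(1+\beta)/2}\sqrt{\log n}$ | $n^{-5/6}\sqrt{\log n}$ |
| $0<a<1/4$ | $n^{-\beta}$ | $n^{-2/3}$ |
| $a=1/4$ | $n^{-(3-\beta)/2+o(1)}$ | $n^{-7/6+o(1)}$ |
| $a>1/4$ | eventually zero | eventually zero |

The threshold has a simple origin. An observation inside the window multiplies the slope of the curve by $q=1-1/(2a)$. An update preserves order when $q\ge0$, but the average needs only $|q|<1$. When $q<-1$ the curve is stretched and folded repeatedly. We show that this creates exceptional, data-dependent levels whose displacement from their neighbors survives averaging.

Our work adds to the literature on SGD quantile estimates. Chen et al. (2023) derive tail bounds, Wei et al. (2025) a central limit theorem for constant learning rates, and Li et al. (2026) the bias under dependence. These results concern a given level. The closest work is Chen et al. (2025), whose recursion and assumptions we adopt. We know of no earlier result on the crossings of the averaged curve for $a<1/2$. Derivatives of SGD iterates with respect to a parameter are studied by Iutzeler et al. (2024) for smooth, strongly convex losses. Here the curvature of the loss is of order $1/\gamma_k$, and the derivative instead resembles the additive-increase multiplicative-decrease process of Dumas et al. (2002), with a factor that may be negative.

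Two tools come from other fields. The sign of a Lyapunov exponent is known to govern the relative motion of two points in a random dynamical system; see Homburg and Kalle (2025) for interval maps. From Baxendale and Stroock (1988) we take the use of a small negative power of the distance as a Lyapunov function. To locate exceptional levels we combine it with the linear tilts of stochastic localization (Eldan, 2013; Chen and Eldan, 2022).

Section 2 states the main theorem. Section 3 compares recursions with different bandwidths, Section 4 treats the slope and simultaneous inference, and Section 5 treats the unsmoothed recursion. Section 6 concludes. The proofs are in the Supplementary Material.

*Notation:* Constants $c,C>0$ may change from line to line. They depend only on the parameters of the algorithm, the range of levels, the constants in Assumption 1 and any fixed $\epsilon$ in the statement. Events $E_n$ hold *with overwhelming probability* (w.o.p.) if $\mathbb P(E_n^c)\le C\exp(-n^c)$. In that case $\bigcap_{k\ge n^\epsilon}E_k$ also holds w.o.p. We write $\langle M\rangle$ for the predictable variation of a martingale and $\Rightarrow$ for convergence in distribution.

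## 2 The Crossing Width of the Averaged Recursion

Let $X_1,X_2,\ldots$ be i.i.d. with distribution function $F$, density $f$ and quantile function $Q$, and put $d(\tau)=f(Q(\tau))$. For $U$ uniform on $[-1,1]$ and $a\ge0$, let $g_a(u)=\mathbb P(aU\le u)$. Thus $g_0(u)=\mathbf 1_{\{u\ge0\}}$, and for $a>0$ the function $g_a$ rises linearly from $0$ to $1$ on $[-a,a]$. Starting from a constant $Y_1(\tau)=y$, define

$$
Y_{k+1}(\tau)=Y_k(\tau)+\gamma_k\Big\{\tau-g_a\Big(\frac{Y_k(\tau)-X_{k+1}}{\gamma_k}\Big)\Big\},\qquad \bar Y_n(\tau)=\frac1n\sum_{k=1}^nY_k(\tau).\tag{1}
$$

Here $\gamma_k=c_\gamma k^{-\beta}$ with $c_\gamma>0$ and $1/2<\beta<1$. We write $Y_k^a$ when the bandwidth matters, and set

$$
\Gamma_n=\sum_{k=1}^n\gamma_k\sim\frac{n\gamma_n}{1-\beta}.
$$

Fix $J=[\tau_0,\tau_1]$ with $0<\tau_0<\tau_1<1$.

**Assumption 1.** The density is differentiable with $|f|_\infty+|f'|_\infty\le c_f$. Moreover, $\inf_Jd\ge c_L>0$ and $|y|+\sup_J|Q|\le c_y$.

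The assumption remains true, with other constants, on a compact interval $J'\subset(0,1)$ that contains $J$ in its interior. Both $Q$ and $d$ are Lipschitz on $J'$. With $\sup\emptyset=0$, the *crossing width* is

$$
H_n=\sup\{\tau'-\tau:\ \tau,\tau'\in J,\ \tau<\tau',\ \bar Y_n(\tau')<\bar Y_n(\tau)\}.
$$

**Theorem 2.1 (Crossing width).** *Under Assumption 1, there are constants $c,C>0$ such that the following hold.*

1. *If $a=0$, then $\mathbb P\big(c\sqrt{\Gamma_n\log n}\le nH_n\le C\sqrt{\Gamma_n\log n}\big)\to1$.*
2. *If $0<a<1/4$, then $\mathbb P(c\Gamma_n\le nH_n\le C\Gamma_n)\to1$.*
3. *If $a=1/4$, then $\mathbb P\big(c_n\Gamma_n^{-1/2}\le nH_n\le n^\epsilon\Gamma_n^{-1/2}\big)\to1$ for every $\epsilon>0$ and every $c_n\downarrow0$.*
4. *If $a>1/4$, then $\bar Y_n$ is strictly increasing on $J$ w.o.p. In particular, almost surely $H_n=0$ for all large $n$.*

**Remark 1.** The gain from $1/2$ to $1/4$ is due to averaging. Let $0<a<1/2$, and suppose that $X_{n+1}$ falls in a fixed compact subinterval of $(Q(\tau_0),Q(\tau_1))$. The curve $Y_n$ is continuous and converges uniformly to $Q$ by Theorem 3.1 below. For large $n$ there are thus levels $\tau<\tau'$, with $\tau'-\tau\to0$, at which $Y_n$ equals $X_{n+1}-a\gamma_n$ and $X_{n+1}+a\gamma_n$. Then

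$$
Y_{n+1}(\tau')-Y_{n+1}(\tau)=\gamma_n(2a-1+\tau'-\tau)<0.
$$

For $1/4<a<1/2$, the iterates cross infinitely often and their average crosses only finitely often.

## 3 Uniform Comparison of Bandwidths

Without monotonicity, bounds on a grid of levels do not automatically extend to an interval. The next theorem supplies the missing step. Every recursion in the family stays within a constant multiple of the learning rate from a monotone one.

**Theorem 3.1.** *Let $a\ge0$, $b\ge1/2$ and $\epsilon>0$. Under Assumption 1, w.o.p.,*

$$
\sup_{J'}|Y_n^a-Q|\le n^{-1/4},\qquad \sup_{J'}|Y_n^a-Y_n^b|\le(|a-b|+\epsilon)\gamma_n,
$$

$$
\sup_{J'}|\bar Y_n^a-\bar Y_n^b|\le(|a-b|+\epsilon)\Gamma_n/n.
$$

**Corollary 3.2 (Deterministic grids).** *Under Assumption 1, for every $a\ge0$ there is a constant $C_0$ with the following property. On any deterministic grid in $J$ with spacings at least $C_0\sqrt{\Gamma_n\log n}/n$, the curve $\bar Y_n$ is strictly increasing with probability $1-O(n^{-2})$.*

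**Remark 2.** The corollary allows grids with a number of levels of order $n^{(1+\beta)/2}/\sqrt{\log n}$, which far exceeds $\sqrt n$. It also shows that the wide crossings in part 2 of Theorem 2.1 occur at levels that depend on the data. They cannot be found by studying a fixed pair of levels.

## 4 The Slope of the Averaged Curve and Simultaneous Inference

For $a>0$, the curves are continuous and piecewise affine. Let $Y_k'$ and $\bar Y_n'$ denote right derivatives in $\tau$. At a fixed level, almost surely, $Y_1'=0$ and

$$
Y_{k+1}'=\Big(1-\frac1{2a}\mathbf 1_{\{|Y_k-X_{k+1}|<a\gamma_k\}}\Big)Y_k'+\gamma_k.\tag{2}
$$

The slope can therefore be updated alongside (1). Its target is the sparsity function $Q'=1/d$.

**Theorem 4.1.** *Let $a>1/4$ and $\epsilon>0$. Under Assumption 1, w.o.p.,*

$$
\sup_{\tau\in J}|d(\tau)\bar Y_n'(\tau)-1|\le n^\epsilon\Gamma_n^{-1/2}.\tag{3}
$$

*Moreover, for each $\tau\in J$,*

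$$
\sqrt{n\gamma_n}\,\{d(\tau)\bar Y_n'(\tau)-1\}\Rightarrow N\Big(0,\frac{2}{(1+\beta)(4a-1)d(\tau)}\Big).\tag{4}
$$

The variance diverges as $a\downarrow1/4$. At the threshold, the slope is inconsistent.

**Theorem 4.2.** *Let $a=1/4$ and let $t_1,\ldots,t_N\in J$ be distinct. Under Assumption 1, the variables $d(t_j)\bar Y_n'(t_j)$ converge jointly in distribution to independent copies of*

$$
\zeta=\frac1{1-\beta}\Big\{W(1)^2-\beta\int_0^1u^{\beta-1}W(u^{1-\beta})^2\,du\Big\},
$$

*where $W$ is a standard Brownian motion. Furthermore, $\mathbb P(\zeta<0)>0$.*

Now consider i.i.d. vectors $(X_{1,k},\ldots,X_{p,k})$ whose coordinates satisfy Assumption 1 with common constants. Run (1) on each coordinate. Let $(\mathcal B_i(t))$ be the centered Gaussian process with

$$
\operatorname{Cov}\{\mathcal B_i(t),\mathcal B_j(s)\}=\mathbb P\{X_{i,1}\le Q_i(t),X_{j,1}\le Q_j(s)\}-ts.
$$

**Corollary 4.3.** *For every $a\ge0$ there is $v>0$ such that, if $\log p\le n^v$, then*

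$$
\sup_u\Big|\mathbb P\Big(\max_i\sup_J\sqrt n\,d_i|\bar Y_{i,n}-Q_i|\le u\Big)-\mathbb P\Big(\max_i\sup_J|\mathcal B_i|\le u\Big)\Big|\to0.
$$

*If $a>1/4$, the same holds with $d_i$ replaced by $1/\bar Y_{i,n}'$.*

For $a\ge1$ the first assertion is due to Chen et al. (2025). The second gives the simultaneous band $\bar Y_{i,n}(\tau)\pm c_{1-\alpha}\bar Y_{i,n}'(\tau)/\sqrt n$, where $c_{1-\alpha}$ is the $(1-\alpha)$-quantile of the Gaussian maximum. For independent coordinates this critical value is distribution-free. The band then needs neither bootstrap replications nor a second bandwidth, although a separately tuned density estimate can converge faster than (3).

## 5 Crossing Probabilities for the Unsmoothed Recursion

**Theorem 5.1.** *Let $a=0$ and $\tau\in J$. Suppose that $h=h_n$ satisfies $nh\to\infty$ and $h\le n^{-\epsilon_0}\gamma_n$ for some $\epsilon_0>0$. Under Assumption 1,*

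$$
\frac n{\sqrt{\Gamma_n}}\Big\{\bar Y_n(\tau+h)-\bar Y_n(\tau)-\frac h{d(\tau)}\Big\}\Rightarrow N\Big(0,\frac1{3d(\tau)}\Big).
$$

*In particular, for $h=x\sqrt{\Gamma_n}/n$ with $x>0$, the two estimates cross with probability tending to $\Phi\big(-x\sqrt{3/d(\tau)}\big)$, where $\Phi$ is the standard normal distribution function.*

The limiting variance does not depend on $h$. Two trajectories at nearby levels keep jumping over each other, and their average distance is one third of a step.

## 6 Conclusion

Averaging halves the bandwidth required for a monotone SGD quantile curve. Below the threshold $a=1/4$, smoothing widens the worst crossing, although simultaneous inference remains valid and fine deterministic grids remain ordered. Above it, the slope of the curve studentizes the confidence band. Our bounds match up to constants except at $a=1/4$, where a factor $n^{o(1)}$ remains. The results are asymptotic and concern the uniform kernel. For other kernels the multiplier in (2) takes a continuum of values, and we leave their threshold open.

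# SUPPLEMENTARY MATERIAL

Throughout, Assumption 1 holds, $n$ is large and $\mathbb E_k$, $\mathbb P_k$ denote conditioning on $X_1,\ldots,X_k$. We use the inequality of Freedman (1975): a martingale started at zero with increments bounded by $b$ satisfies

$$
\mathbb P(|M_n|\ge x,\ \langle M\rangle_n\le v)\le2\exp\{-x^2/(2v+2bx)\}.
$$

## A Proofs for Results in Section 3

Write (1) as $Y_{k+1}=\varphi_k^a(Y_k)$. For $a>0$, the map $\varphi_k^a$ is continuous with slopes $1$ and $q=1-1/(2a)$. It is nondecreasing for $a\ge1/2$ and $1$-Lipschitz for $a\ge1/4$. Hence

$$
|Y_k(\tau)-Y_k(\tau')|\le\Gamma_{k-1}|\tau-\tau'|\qquad(a\ge1/4).\tag{5}
$$

For $a=0$, the curve $Y_k$ is right-continuous and piecewise affine with slope $\Gamma_{k-1}$. Put

$$
F_k(x)=\mathbb E\,g_a\{(x-X_1)/\gamma_k\}=\mathbb E\,F(x-a\gamma_kU).
$$

Then $0\le F_k'\le c_f$ and $|F_k'-f|_\infty\le c_fa\gamma_k$.

### A.1 Proof of Theorem 3.1

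Let $s=|a-b|$. Since $|aU-bU|\le s$, we have $g_b(u-s)\le g_a(u)\le g_b(u+s)$. For any $\rho\ge s\gamma_k$, this gives

$$
\varphi_k^b(x+\rho)-\rho\le\varphi_k^a(x)\le\varphi_k^b(x-\rho)+\rho.
$$

As $\varphi_k^b$ is nondecreasing, each of the relations $x\le z+\rho$ and $x\ge z-\rho$ is preserved when $x$ is updated by $\varphi_k^a$ and $z$ by $\varphi_k^b$. In particular, $|Y_k^a-Y_k^b|\le s\gamma_1$ for all $k$.

Suppose for now that the first bound of the theorem holds for $Y^b$. Take $l=\lceil(1-\kappa)n\rceil$, with $\kappa>0$ so small that $s\gamma_l\le(s+\epsilon/2)\gamma_n$. Let $Z_k^\pm$ follow the $b$-recursion from $Z_l^\pm=Y_l^b\pm s\gamma_1$. The preceding comparison yields

$$
Z_n^--s\gamma_l\le Y_n^a\le Z_n^++s\gamma_l.
$$

At a fixed level, $R_k=Z_k^+-Y_k^b$ stays in $[0,s\gamma_1]$. The derivative $F_k'$, formed with bandwidth $b$, is bounded below on a fixed neighborhood of $Q(\tau)$. On $\{|Y_k^b-Q|\le k^{-1/4}\}$ it follows that

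$$
\mathbb E_kR_{k+1}=R_k-\gamma_k\{F_k(Y_k^b+R_k)-F_k(Y_k^b)\}\le(1-c\gamma_k)R_k.
$$

The expectation of $R_n$ on the intersection of these events over $l\le k<n$ is at most $C\exp(-cn^{1-\beta})$. Hence $R_n\le1/n$ w.o.p., simultaneously on a net of mesh $n^{-2}$. As in (5), $R_n$ is $2\Gamma_n$-Lipschitz in $\tau$, so $\sup_{J'}R_n\le C/n=o(\gamma_n)$ w.o.p. The same argument applies to $Z^-$, which proves the second bound for this $b$.

For bandwidth constant one, Theorem 3.2 of Chen et al. (2025) states that, uniformly in $\tau\in J'$ and $x>0$,

$$
\mathbb P(|Y_n^1(\tau)-Q(\tau)|>x)\le C\exp(-cn^\beta x^2)+C\exp\big(-cn^{\min\{2(1-\beta),\beta\}}\big).
$$

Since $\beta>1/2$, a net and (5) give $\sup_{J'}|Y_n^1-Q|\le n^{-1/4}/2$ w.o.p. The second bound therefore holds for $b=1$. It implies the first bound for every $a$, and hence the second for every $b\ge1/2$. Averaging proves the third bound, because the indices $k\le\Gamma_n^{1/2}$ contribute $O(\Gamma_n^{1/2}/n)$. ∎

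### A.2 Auxiliary results for two levels

Fix $\tau,\tau+h\in J'$ with $0<h\le n^{-1/4}$, and write $d=d(\tau)$. Constants in this subsection do not depend on the pair. Let $G_{k+1}(\tau)$ be the value of $g_a$ in (1), and define

$$
\delta_k=Y_k(\tau+h)-Y_k(\tau),\qquad S_{k+1}=G_{k+1}(\tau+h)-G_{k+1}(\tau),
$$

$$
d_k=\int_0^1F_k'(Y_k(\tau)+u\delta_k)\,du,\qquad \xi_{k+1}=S_{k+1}-d_k\delta_k,\qquad M_n=\sum_{k=1}^n\xi_{k+1}.
$$

Then $\delta_{k+1}=\delta_k+\gamma_k(h-S_{k+1})$, and $M_n$ is a martingale. The variable $S_{k+1}$ is zero or has the sign of $\delta_k$. Its modulus is at most $b_k=\min\{1,|\delta_k|/(2a\gamma_k)\}$, where $b_k=1$ if $a=0$. Therefore

$$
|\xi_{k+1}|\le b_k,\qquad\mathbb E_k\xi_{k+1}^2\le c_fb_k|\delta_k|.\tag{6}
$$

Dividing the recursion for $\delta_k$ by $\gamma_k$ and summing by parts, as in Polyak and Juditsky (1992), we obtain

$$
nd\,\{\bar Y_n(\tau+h)-\bar Y_n(\tau)\}=nh-M_n+r_n,\tag{7}
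$$

$$
|r_n|\le\frac{|\delta_{n+1}|}{\gamma_n}+\sum_{k=1}^n\Big(\frac C{k\gamma_k}+|d_k-d|\Big)|\delta_k|.
$$

From now on, let $m=\lceil n^{(1-\beta)/4}\rceil$ and $\Omega_k=\{\sup_{J'}|Y_k-Q|\le k^{-1/4}\}$. On $\Omega_k$, for $k\le n+1$, we have $|d_k-d|\le Ck^{-1/4}$. The event $\Omega^*=\bigcap_{k=m}^{n+1}\Omega_k$ holds w.o.p. Since $\beta>1/2$,

$$
\sum_{k\le n}\gamma_kk^{-1/4}=o(\Gamma_n^{1/2}),\qquad\sum_{k\ge1}\gamma_kk^{-1/2}<\infty.\tag{8}
$$

**Lemma A.1.** *Let $B=B_n\ge1$ be deterministic.*

*(i) On $\Omega^*\cap\{|\delta_k|\le B\gamma_k\text{ for }m\le k\le n+1\}$, we have $\langle M\rangle_n\le CB\Gamma_n$ and $|r_n|\le B\cdot o(\Gamma_n^{1/2})$, with a deterministic $o(\cdot)$.*

*(ii) Let $a>0$ and $\epsilon>0$. W.o.p., either $\max_{k\le n+1}|\delta_k|>Bh$, or*

$$
|r_n|\le CBnh\,(\Gamma_n^{-1}+n^{-1/4})\quad\text{and}\quad|M_n|\le Bnh\,n^\epsilon\Gamma_n^{-1/2}.
$$

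*Proof.* For (i), use $|\delta_k|\le2\Gamma_k\le Cm^{1/2}$ when $k<m$. Then

$$
|r_n|\le C\Big(m^{3/2}+B\log n+B\sum_{k\le n}\gamma_kk^{-1/4}\Big),
$$

and (6) and (8) apply. For (ii), direct summation gives $|r_n|\le CBh(\gamma_n^{-1}+m+n^{3/4})$ on $\Omega^*$. The bound on $M_n$ is Freedman's inequality for the increments $\xi_{k+1}\mathbf 1_{\{|\delta_k|\le Bh\}}$, with $b=CBh/\gamma_n$ and $v=CnB^2h^2/\gamma_n$. ∎

For $a>0$, the difference quotient $D_k=\delta_k/h$ satisfies

$$
D_{k+1}=A_{k+1}D_k+\gamma_k,\qquad A_{k+1}=1-\frac{\chi_{k+1}}{2a},\tag{9}
$$

where

$$
\chi_{k+1}=\int_0^1\mathbf 1_{\{|Y_k(\tau)+u\delta_k-X_{k+1}|<a\gamma_k\}}\,du,\qquad\mathbb E_k\chi_{k+1}=2a\gamma_kd_k.
$$

**Lemma A.2.** *If $a>1/4$ and $\epsilon>0$, then $\max_{k\le n+1}|D_k|\le n^\epsilon$ w.o.p.*

*Proof.* We have $|A_{k+1}|\le1-(1-|q|)\chi_{k+1}$ with $|q|<1$. Thus $\mathbb E_k|A_{k+1}|\le1-c\gamma_k$ on $\Omega_k$ for large $k$. If $\Gamma_{k-1}\le n^\epsilon$, the bound on $D_k$ follows from (5). Otherwise choose $l$ with $\sum_{j=l}^{k-1}\gamma_j\in[n^\epsilon/4,n^\epsilon/2]$. Then $l\ge cn^\epsilon$ and

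$$
|D_k|\le\Gamma_n\prod_{j=l}^{k-1}|A_{j+1}|+n^\epsilon/2.
$$

The event $\bigcap_{j=l}^{k-1}\Omega_j$ holds w.o.p., and the expectation of the product on it is at most $\exp(-cn^\epsilon)$. Markov's inequality and a union bound over $k$ finish the proof. ∎

Apply Lemma A.2 to $Y^{1/2}$ and Theorem 3.1 with $b=1/2$. For $0\le a\le1/2$ and $\epsilon>0$, we find that w.o.p.

$$
|\delta_k|\le(1-2a+\epsilon)\gamma_k+n^\epsilon h,\qquad m\le k\le n+1.\tag{10}
$$

Call a level a *knot* if one of $Y_1,\ldots,Y_n$ is not affine on any neighborhood of it. Say that step $k$ *cuts* an interval $I$ if $Y_k(I)$ contains one of the points $X_{k+1}\pm a\gamma_k$. A step that does not cut $I$ creates no knot in its interior.

**Lemma A.3.** *Let $a=0$ or $a\ge1/4$, and let $0<\omega\le n^{-2}$. With probability at least $1-Cn^3\omega$, every $\tau\in J$ lies in the same affine piece of $\bar Y_n$, closed on the left, as two consecutive points of $\omega\mathbb Z$ within distance $2\omega$ of $\tau$.*

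*Proof.* Let $I=(t,t+4\omega)$ with $t\in\omega\mathbb Z$. The set $Y_k(I)$ has Lebesgue measure at most $4\omega\Gamma_n$. Each step therefore cuts $I$ with conditional probability at most $C\omega\Gamma_n$, and two or more cuts have probability at most $C(n\omega\Gamma_n)^2$. A single cut creates at most one knot in $I$. Indeed, the curve is affine on $I$ before the cut, and $4\omega\Gamma_n<2a\gamma_n$ when $a>0$. A union bound over $O(1/\omega)$ intervals shows that, with the stated probability, all knots in $J'$ are more than $2\omega$ apart. The claim follows. ∎

### A.3 Proof of Corollary 3.2

For $a>1/2$ the claim holds pathwise. Otherwise put $h_n=C_0\sqrt{\Gamma_n\log n}/n$ and let $h\in[h_n/2,3h_n]$. By (10) with small $\epsilon$, Lemma A.1(i) applies w.o.p. with $B=3$. For large $C_0$, identity (7) and Freedman's inequality give

$$
\mathbb P\{\bar Y_n(\tau+h)-\bar Y_n(\tau)<h/(2c_f)\}\le Cn^{-12}.\tag{11}
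$$

Any interval of length at least $h_n$ can be subdivided into intervals with lengths in $[h_n,2h_n]$. Refine the grid in this way and apply a union bound. ∎

## B Proofs for Results in Sections 4 and 5

### B.1 Proof of Theorem 4.1

Lemmas A.1(ii) and A.2 show that, for each pair of levels,

$$
\Big|d(\tau)\frac{\bar Y_n(\tau+h)-\bar Y_n(\tau)}h-1\Big|\le n^{\epsilon/2}\Gamma_n^{-1/2}
$$

with probability at least $1-C\exp(-n^c)$, uniformly in $0<h\le n^{-1/4}$. Take $\omega=\exp(-n^{c/2})$ and a union bound over consecutive points of $\omega\mathbb Z\cap J'$. By Lemma A.3, w.o.p. every slope on $J$ equals one of these difference quotients at a nearby level. Since $d$ is Lipschitz, (3) follows.

A fixed level is almost surely not a knot. We may therefore let $h\downarrow0$ in (7), after division by $h$, and in (9). Now $D_k=Y_k'(\tau)$ and $\chi_{k+1}\in\{0,1\}$. The bounds in Lemmas A.1(ii) and A.2 persist by Fatou's lemma. Taking $\epsilon$ small gives

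$$
n\{d\bar Y_n'(\tau)-1\}=-\sum_{k=1}^nD_k\Big(\frac{\chi_{k+1}}{2a\gamma_k}-d_k\Big)+o_{\mathbb P}\big(\sqrt{n/\gamma_n}\big).\tag{12}
$$

By (9),

$$
(1-q^2)\chi_{k+1}D_k^2=D_k^2-D_{k+1}^2+2\gamma_kD_{k+1}-\gamma_k^2.\tag{13}
$$

Divide by $\gamma_k^2$, sum by parts and use $4a^2(1-q^2)=4a-1$. We get

$$
(4a-1)\sum_{k=1}^n\Big(\frac{D_k\chi_{k+1}}{2a\gamma_k}\Big)^2=2\sum_{k=1}^n\frac{D_{k+1}}{\gamma_k}+O_{\mathbb P}(n^{2\epsilon}\gamma_n^{-2})=\frac{2+o_{\mathbb P}(1)}{(1+\beta)d}\,\frac n{\gamma_n}.
$$

The last step is Abel summation, since $n^{-1}\sum_{k\le n}D_k\to1/d$ almost surely by (3).

The vector $(D_kd_k)_{k\le n}$ has Euclidean norm $O_{\mathbb P}(n^{1/2+\epsilon})$, so it does not affect the sum of squared increments in (12) to first order. After truncation to $\{|D_k|\le n^\epsilon\}$, those increments are bounded by $Cn^\epsilon/\gamma_n=o(\sqrt{n/\gamma_n})$. The martingale central limit theorem (Hall and Heyde, 1980, Theorem 3.2) yields (4). ∎

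### B.2 Proof of Theorem 4.2

Keep $D_k=Y_k'(\tau)$. Here $q=-1$. Define signs by $\sigma_1=1$ and $\sigma_{k+1}=(1-2\chi_{k+1})\sigma_k$. Then $\sigma_kD_k=\sum_{j<k}\gamma_j\sigma_{j+1}$. Consider the martingale

$$
Z_k=\sum_{j<k}\sigma_j(\gamma_jd_j-2\chi_{j+1})=\sum_{j<k}\gamma_jd_j\sigma_j+\sigma_k-1.
$$

Summation by parts shows that $\sum_{j<k}\gamma_j(\sigma_{j+1}-\sigma_j)$ is bounded. By (8), almost surely,

$$
\max_{k\le n}|d\sigma_kD_k-Z_k|=o(\Gamma_n^{1/2}),\qquad\langle Z\rangle_k=\sum_{j<k}(2\gamma_jd_j-\gamma_j^2d_j^2)\sim2d\,\Gamma_k.
$$

At two distinct levels the windows are eventually disjoint. The predictable covariation of the two martingales is thus almost surely bounded, because $\sum\gamma_j^2<\infty$. The martingale functional central limit theorem (Ethier and Kurtz, 1986, Theorem 7.1.4) gives

$$
\Big(\frac{d\,D_{\lceil nu\rceil}^2}{2\Gamma_n}\Big)_{0\le u\le1}\Rightarrow\big(W(u^{1-\beta})^2\big)_{0\le u\le1}
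$$

in the uniform metric, with $D_0=0$ and with independent limits at distinct levels. The left side of (13) vanishes, so

$$
\sum_{k=1}^nD_k=\frac{D_n^2}{2\gamma_{n-1}}-\frac12\sum_{k=2}^{n-1}D_k^2\big(\gamma_k^{-1}-\gamma_{k-1}^{-1}\big)+\frac{\Gamma_{n-1}}2.
$$

Multiplying by $d/n$ and using $\Gamma_n/(n\gamma_n)\to1/(1-\beta)$ gives the limit $\zeta$. This functional of $W$ is continuous and is negative at every nonzero path ending at zero. Wiener measure has full support, so $\mathbb P(\zeta<0)>0$. ∎

### B.3 Proof of Corollary 4.3

For $a=1$, Theorem 4.2 of Chen et al. (2025) gives the first assertion whenever $v<\frac23\min\{(1-\beta)/2,\beta-1/2\}$. In particular, the statistic is $O_{\mathbb P}(\sqrt{\log(ep)})$.

For small $v$, Theorem 3.1 and (3) hold for all coordinates at once. Changing the bandwidth alters the statistic by $O_{\mathbb P}(n^{1/2-\beta})$. Replacing $d_i$ by $1/\bar Y_{i,n}'$ alters it by $O_{\mathbb P}(n^{\epsilon+v/2}\Gamma_n^{-1/2})$. Both errors are $o_{\mathbb P}(n^{-\kappa})$ for some $\kappa>0$ that does not depend on sufficiently small $v$.

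The variances of the $\mathcal B_i(\tau)$ are bounded away from zero on $J$. By Theorem 3 of Chernozhukov et al. (2015), applied on increasingly fine grids, the Gaussian maximum falls in any interval of length $x\le1/2$ with probability at most $Cx\{\sqrt{\log(ep)}+\sqrt{\log(1/x)}\}$. For $x=2n^{-\kappa}$ and $v<\kappa$, this tends to zero. ∎

### B.4 Proof of Theorem 5.1

We first show that, for every $\epsilon>0$ and uniformly in $\tau\in J$,

$$
|\langle M\rangle_n-d\,\Gamma_n/3|\le\epsilon\Gamma_n\quad\text{w.o.p.}\tag{14}
$$

Fix a small $\rho>0$ and put $\Delta_k=\delta_k/\gamma_k$. By (10), we may work on $\Omega^*$ with $|\Delta_k|\le1+\rho$ for $m\le k\le n+1$. Let $\sum'$ denote summation over $\rho n\le k\le n$. The variable $|S_{k+1}|$ is conditionally Bernoulli with mean $d_k\gamma_k|\Delta_k|$. Hence

$$
\langle M\rangle_n=d\sum\nolimits'\gamma_k|\Delta_k|+O(\rho^{1-\beta}\Gamma_n)+o(\Gamma_n).
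$$

Moreover,

$$
\Delta_{k+1}=\Delta_k-S_{k+1}+h+O(1/k).\tag{15}
$$

Let $\psi$ be the $1$-periodic extension of $x(1-x)$ from $[0,1]$, and let $\Psi$ be a periodic primitive of $\psi-1/6$. Since $S_{k+1}$ is an integer,

$$
\Psi(\Delta_{k+1})-\Psi(\Delta_k)=h\{\psi(\Delta_k)-1/6\}+O(h^2+1/k).
$$

Multiply by $\gamma_k/h$ and sum by parts. The left side and the errors contribute $O_\rho\{h\Gamma_n+\Gamma_n/(nh)\}=o(\Gamma_n)$. As $\psi(\Delta_k)=|\Delta_k|-\Delta_k^2+O(\rho)$, we obtain

$$
\sum\nolimits'\gamma_k(|\Delta_k|-\Delta_k^2)=\tfrac16\sum\nolimits'\gamma_k+O(\rho\Gamma_n)+o(\Gamma_n).\tag{16}
$$

Squaring (15) gives $\Delta_{k+1}^2-\Delta_k^2=|S_{k+1}|(1-2|\Delta_k|)+O(h+1/k)$. Since $nh=o(\Gamma_n)$, it follows that $\sum'|S_{k+1}|(1-2|\Delta_k|)=o(\Gamma_n)$. By Freedman's inequality, replacing $|S_{k+1}|$ by its conditional mean changes this sum by at most $\Gamma_n^{3/4}$ w.o.p. Thus

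$$
\sum\nolimits'\gamma_k(|\Delta_k|-2\Delta_k^2)=o(\Gamma_n).\tag{17}
$$

Subtract (17) from twice (16) and take $\rho$ small to obtain (14).

The increments of $M_n$ are bounded, so $M_n/\sqrt{\Gamma_n}\Rightarrow N(0,d/3)$. Identity (7) and Lemma A.1(i) complete the proof. ∎

## C Proof of Theorem 2.1

Part 4 follows from (3) and the Borel-Cantelli lemma. The lower bounds in parts 1 and 2 use the following form of the classical Hellinger argument for likelihood ratios.

**Lemma C.1.** *For each $n$, let $\pi$ be a probability measure, and let $\eta_{k+1}(z)$, $m\le k\le n$, be jointly measurable martingale differences indexed by $z$, with $|\eta_{k+1}|\le1/2$. Put $w=\prod_k(1+\eta_{k+1})$ and $v=\sum_k\mathbb E_k\eta_{k+1}^2$. Then*

$$
\sup_z\sum_k\eta_{k+1}(z)\ge2\log\int w\,d\pi+\frac18\inf_zv(z)-O_{\mathbb P}(1).
$$

*Proof.* For $|x|\le1/2$ we have $\sqrt{1+x}\le1+x/2-x^2/16$. Hence $Z=\int w^{1/2}e^{v/16}d\pi$ has mean at most one. Moreover,

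$$
\int w\,d\pi\le Z\,e^{-\inf v/16}\sup_zw(z)^{1/2}.
$$

Take logarithms and use $\log w\le\sum_k\eta_{k+1}$. ∎

### C.1 The unsmoothed case $a=0$

*Upper bound.* Let $h_n$ be as in Section A.3 and $\omega=n^{-5}$. With probability $1-O(n^{-2})$, the conclusion of Lemma A.3 holds and the event in (11) occurs for no pair in $\omega\mathbb Z\cap J'$ at distance in $[h_n/2,3h_n]$. Moving a level to a net point in its own affine piece changes $\bar Y_n$ by at most $2\omega\Gamma_n=o(h_n)$. All pairs in $J$ at distance in $[h_n,2h_n]$ are therefore correctly ordered. Subdivision gives $H_n\le h_n$.

*Lower bound.* Take $N=\lfloor m^{1/8}\rfloor$ equally spaced levels $t_j$ spanning the left half of $J$. Let $h=x\sqrt{\Gamma_n\log n}/n$ for a fixed $x>0$, and write $\xi_{k+1}(j)$ and $M_n(j)$ for the pair $(t_j,t_j+h)$. Let $E_k$ be the event that the $N$ intervals with endpoints $Y_k(t_j)$ and $Y_k(t_j+h)$ are disjoint and have length at most $2\gamma_k$. By Theorem 3.1 and (10), w.o.p. $E_k$ holds for all $m\le k\le n$. Set

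$$
\eta_{k+1}(j)=\lambda\xi_{k+1}(j)\mathbf 1_{E_k},\qquad\lambda^2=\frac{\log N}{4c_f\Gamma_n}.
$$

Then $\mathbb Ew(j)=1$ and, by (6), $\mathbb Ew(j)^2\le\exp(2c_f\lambda^2\Gamma_n)=\sqrt N$. For $i\ne j$, disjointness gives $S_{k+1}(i)S_{k+1}(j)=0$ on $E_k$. Therefore

$$
\mathbb Ew(i)w(j)\le\prod_k(1+C\lambda^2\gamma_k^2)=1+o(1),
$$

and $N^{-1}\sum_jw(j)\to1$ in $L^2$.

Apply Lemma C.1 with $\pi$ uniform on $\{1,\ldots,N\}$ and use (14). With probability tending to one, $\max_jM_n(j)\ge c\sqrt{\Gamma_n\log n}$, where $c$ does not depend on $x$. The first $m$ increments are negligible here. For $x=c/2$, identity (7) and Lemma A.1(i) show that one of the pairs crosses. ∎

### C.2 The distribution of the multiplier

Let $a>0$. As a function of $X_{k+1}$, the variable $\chi_{k+1}$ in (9) is a trapezoid. Its two sides have horizontal length $\min\{|\delta_k|,2a\gamma_k\}$ and slopes $\pm1/|\delta_k|$. Its plateau has length $|2a\gamma_k-|\delta_k||$ and height $\min\{1,2a\gamma_k/|\delta_k|\}$. On $\Omega_k$, it follows that

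$$
\mathbb P_k(\chi_{k+1}=1)=2ad\gamma_k+O(\gamma_kk^{-1/4}+|\delta_k|),\qquad\mathbb P_k(0<\chi_{k+1}<1)\le C|\delta_k|.\tag{18}
$$

The leading part of the conditional drift of $V(D_k)$ will thus be $\gamma_k\mathcal LV(D_k)$, where

$$
\mathcal LV(x)=V'(x)+2ad\,\{V(qx)-V(x)\}.
$$

### C.3 The critical case $a=1/4$

*Lower bound.* Let $h=c_n/(n\sqrt{\Gamma_n})$ and fix an interior level $t\in J$. Until the first cut of $[t,t+h]$, its image under $Y_k$ has length $h|Y_k'(t)|$. By Section B.2, $\max_{k\le n}|Y_k'(t)|/\sqrt{\Gamma_n}$ is tight. The probability that this ratio is at most $K$ and a cut occurs by time $n$ is at most $CKnh\sqrt{\Gamma_n}\to0$. So $\bar Y_n$ is affine on $[t,t+h]$ with probability tending to one. Theorem 4.2 at $N$ distinct levels now gives

$$
\limsup_n\mathbb P(H_n<h)\le\mathbb P(\zeta\ge0)^N.
$$

Let $N\to\infty$.

*Upper bound.* Take $\epsilon>0$ small, and put

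$$
\theta=n^\epsilon\Gamma_n^{-1/2},\qquad h_n=\frac{n^{3\epsilon/(1-\beta)}}{n\sqrt{\Gamma_n}},
$$

so that $\theta\Gamma_m\to0$ and $nh_n\to0$. Fix a pair with $h\in[h_n/2,3h_n]$. By (5), $|\delta_k|=o(\gamma_k)$ uniformly in $k\le n+1$. The function

$$
V(x)=\cosh(\theta x)+(\theta/d)\sinh(\theta x)
$$

is comparable to $\cosh(\theta x)$ and satisfies $\mathcal LV(x)=(\theta^2/d)\cosh(\theta x)$.

Work on $\Omega_k$ with $k\ge m$. Since $|A_{k+1}|\le1$, multiplication by $A_{k+1}$ never increases the even part of $V$, and it changes the odd part by $O(\theta V)$. By the trapezoid description, $|A_{k+1}|\le1/2$ has conditional probability at least $c|\delta_k|$. On that event the even part drops by a fixed fraction whenever $\theta|D_k|\ge1$. Expanding in $\gamma_k$ and using (18), $|V'|\le C\theta V$ and $V''=\theta^2V$, we obtain

$$
\frac{\mathbb E_kV(D_{k+1})}{V(D_k)}\le1+C\gamma_k(\theta^2+\theta k^{-1/4})+C\theta|\delta_k|-c|\delta_k|\mathbf 1_{\{\theta|D_k|\ge1\}}.
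$$

If $\theta|D_k|\ge1$, then $|\delta_k|\ge h/\theta$. Otherwise $V(D_{k+1})\le C$. In both cases,

$$
\mathbb E_kV(D_{k+1})\le(1+u_k)V(D_k)+C,\qquad u_k=(C\gamma_k\theta^2-ch/\theta)_++C\gamma_kk^{-1/2}.
$$

For $k_1=\lceil n^{1-2\epsilon/(1-\beta)}\rceil$ we have $\theta^2\Gamma_{k_1}\le C$ and $\gamma_{k_1}\theta^3=o(h_n)$. The first term of $u_k$ therefore vanishes for $k\ge k_1$, and $\sum_ku_k\le C$ by (8). Since $V(D_m)\le C$, the expectation of $V(D_k)$ on $\bigcap_{j=m}^{k-1}\Omega_j$ is at most $Cn$. Markov's inequality gives

$$
\max_{k\le n+1}|D_k|\le n^{\epsilon/2}/\theta=n^{-\epsilon/2}\sqrt{\Gamma_n}\quad\text{w.o.p.}
$$

By (7) and Lemma A.1(ii), applied with $\epsilon/4$, we have $\bar Y_n(\tau+h)-\bar Y_n(\tau)\ge h/(2c_f)$ w.o.p. A net of mesh $n^{-3}$ and (5) extend positivity to all pairs at distance in $[h_n,2h_n]$. Subdivision gives $H_n\le h_n$ w.o.p. As $\epsilon$ can be arbitrarily small, part 3 follows. ∎

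### C.4 The case $0<a<1/4$

For the upper bound, (3) shows that $\bar Y_n^{1/2}$ has slope at least $1/(2c_f)$ on $J$ w.o.p. Theorem 3.1 gives $\sup_J|\bar Y_n^a-\bar Y_n^{1/2}|\le\Gamma_n/(2n)$ w.o.p. Hence $H_n\le2c_f\Gamma_n/n$ w.o.p.

For the lower bound, fix an interior level $t\in J$ and write $d=d(t)$. Now $q<-1$.

**Lemma C.2.** *There are $\Lambda,c>0$ and $\theta\in(0,1/4)$ such that $V(x)=\{\Lambda^2+(x+1/d)^2\}^{-\theta}$ satisfies $\mathcal LV\le-cV$ on $\mathbb R$.*

*Proof.* Put $R(x)=\Lambda^2+(x+1/d)^2$, $u=\log R$ and $z=\{R(qx)-R(x)\}/R(x)$. Since $2a(1-q)=1$,

$$
\mathcal LR=2/d+2ad(q^2-1)x^2,\qquad\mathcal Lu=R'/R+2ad\log(1+z).
$$

Choose $x_0$ large, independently of $\Lambda$. For $|x|\ge x_0$ we have $cx^2/R\le z\le C$, and so $\mathcal Lu\ge(c'x^2-2|x|-2/d)/R>0$. For $|x|\le x_0$ we have $\mathcal Lu=\mathcal LR/R+O(\Lambda^{-4})$, which is positive for large $\Lambda$. Finally, $\mathcal Lu\to2ad\log q^2>0$ as $|x|\to\infty$. Thus $\inf\mathcal Lu>0$.

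Both $u'$ and $u(qx)-u(x)$ are bounded. Hence $V=e^{-\theta u}$ satisfies $\mathcal LV/V=-\theta\mathcal Lu+O(\theta^2)$ uniformly in $x$. Take $\theta$ small. ∎

Let $I=[t,t+n^{-2}]$, with uniform distribution $\pi$. Let $T$ be the first $k\ge m$ at which $\Omega_k$ fails or $Y_k(I)$ has diameter greater than $(1-a)\gamma_k$. Apply Theorem 3.1 with $b=1/2$ and $\epsilon=a/4$, and apply (5) to $Y^{1/2}$. This shows that $T>n+1$ w.o.p. All conditional estimates below are made on $\{k<T\}$ for $m\le k\le n$.

*Step 1: nearby trajectories separate.* For two levels in $I$ at distance $h>0$, put

$$
U_k=(\gamma_k/h)^{2\theta}V(D_k)\asymp\Big(\frac{|\delta_k|+h}{\gamma_k}\Big)^{-2\theta}.
$$

For nonzero $A\in[q,1]$ we have

$$
cV(x)\le V(Ax+\gamma_k)\le C|A|^{-2\theta}V(x).\tag{19}
$$

The sides of the trapezoid contribute a density of at most $C|\delta_k|$ to the conditional law of $A_{k+1}$. If the plateau has height less than one, its length is at most $|\delta_k|$, and on it $A_{k+1}=1-\gamma_k/|\delta_k|\le-a$ by the diameter bound. Since $2\theta<1$,

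$$
\mathbb E_k\big[|A_{k+1}|^{-2\theta}\mathbf 1_{\{0<\chi_{k+1}<1\}}\big]\le C|\delta_k|.\tag{20}
$$

Taylor expansion on $\{\chi_{k+1}\in\{0,1\}\}$, together with (18)–(20), gives

$$
\mathbb E_kV(D_{k+1})\le V(D_k)+\gamma_k\mathcal LV(D_k)+C(\gamma_kk^{-1/4}+|\delta_k|)V(D_k).
$$

We have $\gamma_{k+1}\le\gamma_k$ and $|\delta_k|U_k\le C\gamma_k$. By Lemma C.2,

$$
\mathbb E_kU_{k+1}\le(1-c\gamma_k)U_k+C\gamma_k.\tag{21}
$$

Let $E_{k+1}=\{|X_{k+1}-Y_k(t)|\le2\gamma_k\}$, which has conditional probability at most $C\gamma_k$. Outside this event, $S_{k+1}=\chi_{k+1}=0$ for every pair in $I$. By (19) and (20),

$$
U_{k+1}\ge cU_k,\qquad\mathbb E_k[U_{k+1}\mathbf 1_{E_{k+1}}]\le C\gamma_kU_k,\qquad|U_{k+1}/U_k-1|\le C\gamma_k\ \text{ on }E_{k+1}^c.\tag{22}
$$

*Step 2: reweighting the levels.* Write $\xi_{k+1}(\tau)$ for the increment belonging to the pair $(t,\tau)$. Fix a small $\lambda\in(0,1/4)$. Starting from $w_m\equiv1$, define

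$$
\bar\xi_{k+1}=\int\xi_{k+1}w_k\,d\pi,\qquad\eta_{k+1}=\lambda(\xi_{k+1}-\bar\xi_{k+1})\mathbf 1_{\{k<T\}},\qquad w_{k+1}=w_k(1+\eta_{k+1}).
$$

Each $\eta_{k+1}(\tau)$ is a martingale difference, and $\nu_k=w_k\pi$ is a probability measure for every realization of the data. Moreover, $|\eta_{k+1}|\le2\lambda$ always, and $|\eta_{k+1}|\le C\lambda\gamma_k$ outside $E_{k+1}$. Consider the energy

$$
\mathcal E_k=\iint U_k(\tau,\tau')\,\nu_k(d\tau)\,\nu_k(d\tau').
$$

By (22), multiplying $U_{k+1}$ by $\{1+\eta_{k+1}(\tau)\}\{1+\eta_{k+1}(\tau')\}$ changes its conditional mean by at most $C\lambda\gamma_kU_k$. For small $\lambda$, (21) therefore gives

$$
\mathbb E_k\mathcal E_{k+1}\le(1-c\gamma_k)\mathcal E_k+C\gamma_k.
$$

Put $\varrho_k=(1+\mathcal E_{k+1})/(1+\mathcal E_k)$. For a sufficiently large constant $K$,

$$
\mathbb E_k\log\varrho_k\le\mathbb E_k\varrho_k-1\le\gamma_k\big(-c/2+C\mathbf 1_{\{\mathcal E_k\le K\}}\big).
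$$

The bounds (22) also give $\varrho_k\ge c$ and $\mathbb E_k|\varrho_k-1|\le C\gamma_k$. Since $\log^2x\le C|x-1|$ for $x\ge c$, we have $\mathbb E_k\log^2\varrho_k\le C\gamma_k$. The martingale part of $\sum_k\log\varrho_k$, stopped at $T$, is thus $O_{\mathbb P}(\sqrt{\Gamma_n})$.

Finally, $\mathcal E_m\le C\iint|\tau-\tau'|^{-2\theta}\,d\pi\,d\pi\le Cn$, so $\sum_{k=m}^n\log\varrho_k\ge-C\log n$. Combining these facts, with probability tending to one,

$$
\sum_{k=m}^n\gamma_k\mathbf 1_{\{\mathcal E_k\le K\}}\ge c\,\Gamma_n.\tag{23}
$$

*Step 3: a variance bound at every level.* Suppose that $\mathcal E_k\le K$, and take any $\tau\in I$. For a fixed $r\in(0,a)$, consider the set

$$
\{\tau'\in I:\ |Y_k(\tau')-Y_k(\tau)|\le r\gamma_k\}.
$$

Any two levels in it have $U_k\ge cr^{-2\theta}$. The square of its $\nu_k$-mass is hence at most $CKr^{2\theta}$, which is at most $1/4$ for small $r$. So mass at least $1/4$ lies either above $Y_k(\tau)+r\gamma_k$ or below $Y_k(\tau)-r\gamma_k$.

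In the first case, if $X_{k+1}-Y_k(\tau)\in[a\gamma_k,(a+r/2)\gamma_k]$, then

$$
G_{k+1}(\tau)=0,\qquad\int G_{k+1}\,d\nu_k\ge\frac r{16a}.
$$

This event has conditional probability at least $cr\gamma_k$. The second case is symmetric, with $1-G_{k+1}$ in place of $G_{k+1}$.

The variable $G_{k+1}(\tau)-\int G_{k+1}d\nu_k$ has conditional mean $O(\gamma_k)$, and its centered version is $\xi_{k+1}(\tau)-\bar\xi_{k+1}$. Consequently,

$$
\inf_{\tau\in I}\mathbb E_k\eta_{k+1}(\tau)^2\ge c\gamma_k\mathbf 1_{\{\mathcal E_k\le K\}}.\tag{24}
$$

*Step 4: a wide crossing.* Apply Lemma C.1, using $\int w_{n+1}d\pi=1$, (23) and (24). The martingale $\sum_k\bar\xi_{k+1}\mathbf 1_{\{k<T\}}$ has variance at most $C\Gamma_n$ by (6), and the first $m$ increments of $M_n$ contribute at most $m$. Hence, with probability tending to one, there is a level $\tau^*\in I$ such that the pair $(t,\tau^*)$ has $M_n\ge c\Gamma_n$.

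On $\{T>n+1\}$, Lemma A.1(i) holds for all pairs in $I$ at once. By (7), there is a constant $c_1>0$ such that, with probability tending to one,

$$
nd\,\{\bar Y_n(\tau^*)-\bar Y_n(t)\}\le-2c_1\Gamma_n.
$$

Now take the deterministic pair $(t-h,t)$ with $h=c_1\Gamma_n/n$. By (10), Lemma A.1(i) applies to it with $B=Cn^\epsilon$. For small $\epsilon$, (7) gives

$$
nd\,\{\bar Y_n(t)-\bar Y_n(t-h)\}=\{c_1+o_{\mathbb P}(1)\}\Gamma_n.
$$

Adding the last two displays shows that $\bar Y_n(\tau^*)<\bar Y_n(t-h)$ with probability tending to one. Since $\tau^*\ge t$, we conclude that $H_n\ge c_1\Gamma_n/n$ with probability tending to one. This completes the proof of Theorem 2.1. ∎
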